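\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Counting Topics Without Learning Them:\\ The Sample Complexity of Model Order Estimation for LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many documents does it take to find the number of topics in Latent Dirichlet Allocation (LDA), and is this fewer than it takes to learn the topics? We answer both questions for topics drawn from a symmetric Dirichlet prior with fixed parameter over $V$ words, each topic having weight at least $\eps$. For documents of fixed length and up to $V/4$ topics, the sample complexity of counting is $\eps^{-2}V^{1-1/j}$ up to logarithmic factors, with $j=\Theta(\eps^{-1/3}\ln^{2/3}(1/\eps))$. For comparable weights, $j=\kappa^{-1}\ln(1/\eps)+O(1)$ with $\kappa$ explicit. Learning takes $\Omega(\eps^{-2}V)$ documents, so counting is possible while no topic can be estimated better than by the uniform distribution. The lower bounds hold for all procedures. For a bounded number of topics we also find the sharp dependence on document length and the exact exponent when the hyperparameters are unknown.
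\end{abstract}

\section{Introduction}
Before LDA \citep{blei} can be fitted, the number of topics $K$ has to be chosen. \citet{gut} proposed reading $K$ off the first two moments of the corpus without fitting the model, using the fact that topics drawn from the prior are well conditioned. This raises two questions. What is the true sample complexity of finding $K$, in terms of quantities known to the user? And does skipping the learning step save data, or only time?

We answer these questions for the usual prior, in which each topic is drawn from $\mathrm{Dir}(\beta,\dots,\beta)$ on $V$ words with $\beta$ fixed. The corpus has $D$ documents of $L$ words. The topic proportions of a document are $\mathrm{Dir}(\alpha_0w)$, where $w=(w_1,\dots,w_K)$ is an unknown probability vector of \emph{weights}. Let $\W(\eps,\rho)$ be the set of probability vectors, of any length, whose entries lie in $[\eps,\rho\eps]$. The case $\rho=\infty$ says only that every topic is $\eps$-relevant, in the terminology of \citet{gut}. For a class $\W$, let $D^*(\W)$ be the least $D$ for which some procedure, given $\alpha_0$, $\beta$ and $\W$, returns $K$ with probability at least $3/4$ for every $w\in\W$.

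\begin{thm}\label{main}
Fix $\alpha_0,\beta>0$, $L\ge2$ and $\rho\in(1,\infty]$. There are constants $C$ and $\eps_0>0$ such that, for $V\ge C$ and $4/V\le\eps\le\eps_0$,
\[
\frac{V^{1-1/j_-}}{\eps^2}\,(\ln V)^{-C}\ \le\ D^*(\W(\eps,\rho))\ \le\ \frac{V^{1-1/j_+}}{\eps^2}\,(\ln V)^{C},
\]
where
\[
j_\pm=C^{\pm1}\Big(\frac{\ln^2(1/\eps)}{\eps}\Big)^{1/3}\ \text{ if }\rho=\infty,
\qquad
j_\pm=\frac{\ln(1/\eps)}{\kappa}\pm C,\quad \kappa=\ln\frac{\sqrt\rho+1}{\sqrt\rho-1},\ \text{ if }\rho<\infty .
\]
\end{thm}

The next result gives the corresponding barrier for learning.

\begin{proposition}\label{learn}
In the setting of Theorem \ref{main}, let $\rho<\infty$, $w\in\W(\eps,\rho)$ and $D=o(V/\eps^2)$. If a procedure outputs a list of at most $V$ vectors, then for every topic $\phi_k$,
\[
\E\min_{\hat\phi\text{ in the list}}\|\hat\phi-\phi_k\|^2\ \ge\ (1-o(1))\,\E\|V^{-1}\one-\phi_k\|^2 .
\]
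\end{proposition}

With comparable weights, then, learning needs $\Omega(K^2V)$ documents, while counting needs $K^2V^{1-\kappa/(\ln K+O(1))}$ up to logarithms. The saving is a power of $V$ for fixed $K$. It exceeds every power of $\ln V$ as long as $\ln K=o(\ln V/\ln\ln V)$, and it is at most polylogarithmic once $K$ is a power of $V$. With unrestricted weights it is at most polylogarithmic already for $\eps\le(\ln V)^{-3}$. In these last two regimes, thresholding the singular values of the second moment is optimal up to logarithms.

For a fixed class we can remove the logarithms and let the documents grow. Write $p_t(w)=\sum_kw_k^t$ and $V_L=V/L^2$.

\begin{thm}\label{fixed}
Fix $\alpha_0,\beta,\eps$ and a closed class $\W\subset\W(\eps,\infty)$ that contains vectors of different lengths. Let $j$ be the least integer such that $p_1,\dots,p_j$ determine $K$ on $\W$. Then $D^*(\W)=\Theta(V_L^{1-1/j})$ as $V\to\infty$, uniformly in $2\le L\le\sqrt V$.
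\end{thm}

A sublinear corpus can suffice even when the hyperparameters are unknown.

\begin{thm}\label{unknown}
Fix $k\ge1$, and let $V\to\infty$ with $2\le L\le\sqrt V$. Consider tests of $K\le k$ against $K>k$ that are not given $\alpha_0$ or $\beta$.
\begin{enumerate}
\item[(a)] If $D/V_L^{1-1/(2k+1)}\to\infty$, one test is consistent for every fixed $(\alpha_0,\beta,w)$ with distinct weights.
\item[(b)] If $D=o(V_L^{1-1/(2k+1)})$, no such test exists.
\item[(c)] If equal weights are allowed, no such test exists for $D=o(V_L)$.
\end{enumerate}
\end{thm}

\subsection{Limitations of existing results on model order estimation}
\citet{gut} states a sample bound of order $\eps^{-2}\ln V$, but leaves the concentration lemma behind it unfinished. Theorem \ref{main} shows that no such bound holds when $\beta$ is fixed. \citet{cheng} analyze singular value thresholding under the same prior. Their noise bound falls below the signal once $D$ is of order $V^2/(L\eps)^2$. \citet{bing} estimate $K$ under an anchor word assumption. \citet{huang} recover a bigram matrix of constant rank from $O(V)$ samples, and note that $\Omega(V)$ are needed in the worst case even to tell rank one from rank two. They ask when testing is easier than learning in such structured settings. For planted communities, \citet{rush} give low-degree evidence that counting is computationally as hard as finding. Our lower bounds are information-theoretic.

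The closest work comes from quantum benchmarking. \citet{manole}, building on earlier work in that area, estimate the unordered weights of a mixture of $K$ flat Dirichlet vectors through their power sums, and obtain the optimal scaling $V^{1-1/K}$ for fixed $K$. Thus the role of power sums and exponents of this form are known for one-word documents. With longer documents, a lower bound must also control all the information in co-occurrences. We do this, and we let the number of topics grow as far as $V/4$, where far fewer than $K$ power sums are involved.

We borrow several tools. Estimating spectral moments by chains of independent samples is due to \citet{kv17,kv18}. The use of Chebyshev polynomials for support size follows \citet{wuyang}. Lemma \ref{nodes} uses Bernstein--Szeg\H{o} polynomials \citep{szego}. Lemma \ref{sparse} is in the spirit of information percolation \citep{pw}. Lemma \ref{dense} combines the construction of Stein kernels from a Poincar\'e inequality \citep{cfp,fathi} with a cumulant expansion like that of \citet{np}.

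\subsection{Outline}
Section \ref{bg} reviews the model and shows how its first two moments encode the power sums of $w$. Section \ref{ps} finds how many power sums determine $K$. Section \ref{sb} finds how many documents it takes to see the $j$-th power sum. Section \ref{app} gives the procedure and proves the results above.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ for the entrywise Euclidean norm of a tensor, and $\sigma_K$ for the $K$-th singular value. Positive constants $c,C$ depend only on parameters declared fixed and may change from line to line. For an interval $I$, $T^I_r$ is the Chebyshev polynomial $T_r$ composed with the increasing affine map from $I$ onto $[-1,1]$. If $I=[x,\rho x]$ with $x>0$, then $|T_r^I(0)|=\cosh(\kappa r)$ with $\kappa=\kappa(\rho)$ as above, and $\kappa(\rho)\ge2/\sqrt\rho$.

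\section{Background}\label{bg}
\subsection{Latent Dirichlet Allocation}
The columns $\phi_1,\dots,\phi_K$ of $\Phi$ are independent $\mathrm{Dir}(\beta,\dots,\beta)$ vectors, and $\beta_0=\beta V$. Each document draws $h\sim\mathrm{Dir}(\alpha_0w)$. Each of its $L$ tokens draws a topic from $h$ and then a word from that topic. We use three standard representations.

\begin{fact}\label{rep}
\textup{(a)} $\phi_k=\gamma_k/\sum_v\gamma_{vk}$, where the $\gamma_{vk}$ are independent $\mathrm{Gamma}(\beta,1)$ variables.

\textup{(b)} The topics of the tokens in a document can be generated by partitioning the tokens into tables with a Chinese restaurant process of parameter $\alpha_0$, and giving each table an independent topic drawn from $w$.

\textup{(c)} Given the topics of all tokens, the words can be generated in order. A token copies the word of each earlier token of the same topic with weight $1$, and takes a uniform word with weight $\beta_0$.
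\end{fact}

Let $\xi_k=\phi_k^{\otimes L}$, and call a sample from $\sum_kw_k\xi_k$ a \emph{pure} document. By (b), the corpus can be simulated from $DL$ independent pure documents without knowing $w$ or $\Phi$: fill each table from a fresh pure document. See \citet{do} for more on this correspondence.

\subsection{Spectral properties of the moments}
The laws of one token, and of two tokens from the same document, are
\[
M_1=\Phi w,\qquad M_2=\Phi\Sigma\Phi^T,\qquad \Sigma=\E hh^T=\frac{\diag(w)+\alpha_0ww^T}{1+\alpha_0}.
\]
Put $\Psi=\sqrt{\beta_0}\,(\Phi-V^{-1}\one\one^T)$ and $G=\Psi^T\Psi=\beta_0\Phi^T\Phi-\beta\one\one^T$. Both $\Psi w$ and $\Psi\diag(w)\Psi^T$ are functions of $M_1$ and $M_2$, and
\begin{equation}\label{krylov}
(\Psi w)^T\big(\Psi\diag(w)\Psi^T\big)^{t-2}(\Psi w)=\sqrt w^{\,T}\big(\diag(\sqrt w)\,G\diag(\sqrt w)\big)^{t-1}\sqrt w .
\end{equation}
If $G=I$, this equals $p_t(w)$. The next lemma says that $G$ is close to $I$.

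\begin{lemma}\label{dir}
Uniformly in $K\le V/4$, the following hold with probability $1-o(1)$:
\textup{(i)} $\max_{v,k}\Phi_{vk}\le C\ln V/V$ and $\max_kV^2\sum_v\Phi_{vk}^3\le C$;
\textup{(ii)} $\|G-I\|\le KV^{-1/3}$;
\textup{(iii)} $\sigma_K(\Phi)\ge c/\sqrt V$.
\end{lemma}
\begin{proof}
By Markov's inequality for the 30th moment, each average over $v$ of $\gamma_{vk}$, $\gamma_{vk}\gamma_{vl}$ or $\gamma_{vk}^3$ is within $V^{-2/5}$ of its mean, except with probability $O(V^{-3})$. We have $\E\gamma_{vk}=\beta$ and $\E\gamma_{vk}\gamma_{vl}=\beta^2+\beta1_{k=l}$, and the Gamma law has exponential tails. A union bound gives (i) and (ii).

For (iii), the map $x\mapsto((x_{2v}-x_{2v-1})/\sqrt2)_{v\le V/2}$ is a contraction. It sends $(\gamma_{vk})$ to a matrix with i.i.d.\ centered entries of variance $\beta$ and finite fourth moment. Extend this matrix to $\lfloor V/4\rfloor$ columns. By the theorem of \citet{baiyin}, its least singular value is $(2^{-1/2}-2^{-1}+o(1))\sqrt{\beta V}$ in probability. Dividing the columns by $\sum_v\gamma_{vk}\le2\beta V$ gives (iii).
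\end{proof}

\subsection{Assumptions}
Throughout, $V$ is large and $\alpha_0,\beta$ are fixed. The length $L$ is fixed except in Lemmas \ref{long} and \ref{sparse} and Section \ref{lastsec}. Except in that section, $4/V\le\eps\le\eps_0$ with $\eps_0$ small, so $K\le V/4$. We write $\TV$ for the total variation distance between the laws of the corpus under two models, with $\Phi$ integrated out. If two members of $\W$ of different lengths have $\TV<1/2$ for $D$ documents, then $D^*(\W)>D$.

\section{Power Sum Bounds}\label{ps}
\subsection{Power sums that determine the number of topics}
Let $\omega=\rho\eps$ if $\rho<\infty$ and $\omega=1$ if $\rho=\infty$. Put $P_t(w)=\omega^{1-t}p_t(w)$.

\begin{lemma}\label{sep}
There are an integer $j\le j_+$ and a number $a\le C\omega/\eps$, with $a^j\ge1/\eps$, such that any $w,w'\in\W(\eps,\rho)$ of different lengths satisfy $\max_{t\le j}|P_t(w)-P_t(w')|>2a^{-j}$. If $\rho=\infty$, then also $j\ge\eps^{-1/3}$.
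\end{lemma}
\begin{proof}
Suppose that $q$ is a polynomial of degree at most $j$, with $q(0)=1$ and all roots in $[\eps,\infty)$, and that $|q|\le\eps/4$ at every entry of $w$ and $w'$. Write $1-q(x)=\sum_{t=1}^jc_t(x/\omega)^t$. Factoring $q$ shows that $\sum|c_t|\le(1+\omega/\eps)^j$. Since $K\le1/\eps$,
\begin{equation}\label{round}
\Big|K-\omega^{-1}\sum_tc_tP_t(w)\Big|\le\tfrac14,
\end{equation}
and likewise for $w'$. Hence $\max_t|P_t(w)-P_t(w')|\ge\frac\omega2(1+\omega/\eps)^{-j}$.

If $\rho<\infty$, take $I=[\eps,\rho\eps]$, $j=\lceil\kappa^{-1}\ln(8/\eps)\rceil$, $q=T^I_j/T^I_j(0)$ and $a=2(1+\rho)e^\kappa$.

If $\rho=\infty$, take $A=(\eps/\ln^2(1/\eps))^{1/3}$, $I=[\eps,A]$, $m=\lceil\sqrt{A/\eps}\,\ln(8/\eps)\rceil$ and
\[
q(x)=\frac{T^I_m(x)}{T^I_m(0)}\prod_y\Big(1-\frac xy\Big),
\]
where $y$ runs over the entries of $w$ and $w'$ that exceed $A$. There are at most $2/A$ of these, and $q$ vanishes at each. On $I$ we have $|q|\le2e^{-2m\sqrt{\eps/A}}\le\eps/4$. So $j=m+\lfloor2/A\rfloor$ and $a=8/\eps$ work.
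\end{proof}

\subsection{Power sums that do not}
For the converse it is not enough to match the moments of two measures. We need two finite lists of numbers, each entry counted once.

\begin{lemma}\label{nodes}
Let $I$ be an interval, let $d_1,\dots,d_j$ be real, and let $R\ge2\sum_r|d_r|/r$. There are $u_1,\dots,u_n\in I$ with $\sum_kT^I_r(u_k)=d_r$ for $1\le r\le j$, where $n=jm+1$ and $m=j+\lceil8R\rceil$. If $R\le1/2$, one can take $n=j+1$ instead.
\end{lemma}
\begin{proof}
We may take $I=[-1,1]$. Let $E(z)=-2\sum_rd_rz^r/r$. We first find a real polynomial $S$ of degree less than $n$, with no zero in $|z|\le1$, such that $S\equiv e^E \pmod{z^{j+1}}$. In general take $S=\sum_{i\le m}E^i/i!$. On the disc,
\[
|S-e^E|\le2\big(eR/(m+1)\big)^{m+1}<e^{-R}\le|e^E| ,
\]
so $S\ne0$. If $R\le1/2$, take the degree $j$ Taylor polynomial of $e^E$, for which $|S-1|\le e^{1/2}-1<1$.

The function $z^{-n}S(z)+z^nS(1/z)$ is a polynomial of degree $n$ in $u=(z+1/z)/2$. At $z=e^{i\theta}$ it equals $2|S|\cos(n\theta-\operatorname{Im}\log S)$. The analytic branch of $\log S$ with $\log S(0)=0$ is real on $[-1,1]$, so the phase runs from $0$ to $n\pi$ as $\theta$ runs from $0$ to $\pi$. The polynomial therefore has $n$ simple roots $u_k\in(-1,1)$, and
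\[
\prod_k(1-2u_kz+z^2)=S(z)+z^{2n}S(1/z)\equiv e^{E(z)}\pmod{z^{j+1}}.
\]
Take logarithms and use $\log(1-2uz+z^2)=-2\sum_{r\ge1}T_r(u)z^r/r$.
\end{proof}

The \emph{variation} of a path of vectors $u(y)$ is $\sum_k\int|\dot u_k|\,dy$.

\begin{lemma}\label{designs}
\textup{(a)} Let $\rho<\infty$ and $j\ge1$. For some $n\le Ce^{\kappa j}$ there is a smooth path $(y,u_1(y),\dots,u_n(y))$, $0\le y\le1$, with all $u_k(y)\in[1,\rho]$, along which $p_1,\dots,p_j$ are constant. Its variation is at most $\rho(n+1)$.

\textup{(b)} For $j\ge C$ there are two vectors of different lengths, with all entries at least $1$, that have the same $p_1,\dots,p_j$ and satisfy $p_1\le Cj^3/\ln^2j$.

\textup{(c)} Let $n=j+1\ge2$. There is a smooth path in $[0,2n^2]^n$, of variation at most $\pi n^2$, along which $p_1,\dots,p_j$ are constant and $p_1=n^3$. One entry is zero at the start. All other entries at the start, and all entries at the end, are at least $1$.
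\end{lemma}
\begin{proof}
(a) Apply the first construction of Lemma \ref{nodes} with $I=[1,\rho]$ and $d_r=-T^I_r(y)$. As $|d_r|\le e^{\kappa r}$, the value $R=Ce^{\kappa j}/j$ serves for all $y$, and $n\le Ce^{\kappa j}$. For $0\le r\le j$, the sum of $T_r^I$ over the $n+1$ entries does not depend on $y$. Hence neither do $p_1,\dots,p_j$.

The $u_k(y)$ are the simple roots of a polynomial whose coefficients are polynomials in $y$ of degree at most $jm<n$. So they are smooth, and all but finitely many points of $I$ are roots for at most $n$ values of $y$. This gives $\sum_k\int|\dot u_k|\le n(\rho-1)$.

(b) Apply (a) with $\rho=2$ and order $i=\lceil\ln j\rceil$. Let $\nu$ be the counting measure of the entries at $y=1$ minus that at $y=0$. It annihilates polynomials of degree at most $i$. Since $\kappa(2)<2$, its total variation norm is at most $Cj^2$.

Put $r_0=2e^6$, $A=8(r_0+1)j^2/i^2$ and $I=[1,A]$. For complex $s$ we have $|T_r(-1+s)|\le T_r(1+|s|)\le e^{r\sqrt{2|s|}}$. Hence $|T^I_r(x)|\le e^i$ for $|x|\le r_0$ and $r\le j$. By Cauchy's estimates, $T_r^I$ is within $e^{-5i}\le j^{-5}$ of its degree $i$ Taylor polynomial on $[0,2]$. Therefore $|\nu(T_r^I)|\le Cj^{-3}$.

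The second construction of Lemma \ref{nodes} now gives $j+1$ points of $I$ with $d_r=\nu(T_r^I)$, and another $j+1$ with $d_r=0$. Append the first set to the vector at $y=0$ and the second to the vector at $y=1$. The two vectors have equal sums of $T_r^I$ for $0\le r\le j$, hence equal $p_1,\dots,p_j$. Also $p_1\le Cj^2+(j+1)A$. Finally, delete the zero entry.

(c) Take $u_k(y)=n^2\big(1-\cos\frac{y+2\pi k}n\big)$ for $0\le k<n$ and $0\le y\le\pi$. The power sums of order less than $n$ are constant because $\sum_ke^{ir(y+2\pi k)/n}=0$ for $0<|r|<n$. The bounds follow from $|\dot u_k|\le n$ and from $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$.
\end{proof}

\section{Sample Bounds}\label{sb}
\subsection{Sample concentration lemmas}
Encode word $v$ as $\sqrt{\beta_0}(e_v-V^{-1}\one)$. Let $x,y$ encode two tokens of one document, and let $y'$ encode a token of another. Put $Z=x\big((1+\alpha_0)y-\alpha_0y'\big)^T$. Given $\Phi$, we have $\E x=\Psi w$ and $\E Z=\Psi\diag(w)\Psi^T$. Let $\bar x,\bar x',\bar Z_1,\dots,\bar Z_{j-2}$ be averages of $n$ copies each, formed from disjoint sets of documents. At most $2jn$ documents are used. Define
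\begin{equation}\label{est}
\hat P_t=\omega^{1-t}\,\bar x'^{\,T}\bar Z_{t-2}\cdots\bar Z_1\bar x,\qquad 2\le t\le j .
\end{equation}

\begin{lemma}\label{conc}
Let $\max_kw_k\le\omega\le1$, $a\ge1$ and $K\le a^j$. If $V^{1/j}\ge Ca^6$ and $n\ge C(a/\omega)^2V^{1-1/j}\ln^2V$, then $\max_{2\le t\le j}|\hat P_t-P_t(w)|\le a^{-j}$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Condition on a $\Phi$ satisfying Lemma \ref{dir}. Then $\|G-I\|\le C^{-j/3}a^{-j}\le1$. By \eqref{krylov}, the bias of $\hat P_t$ is at most $j2^j\|G-I\|\le a^{-j}/2$.

By Lemma \ref{dir}(i), the joint law of any two tokens is at most $C\ln^2V$ times the uniform law. So for all vectors $f,g$,
\[
\E(g^Tx)^2\le B\|g\|^2,\qquad \E(g^TZf)^2\le B\|g\|^2\|f\|^2,\qquad B=C\ln^2V .
\]
Put $\vartheta=BV/(n\omega^2)$, $v_0=\bar x/\sqrt\omega$ and $v_i=\bar Z_iv_{i-1}/\omega$. Let $\lambda_i=\|\operatorname{Cov}v_i\|$ and $s_i=\|\E v_i\|^2+V\lambda_i$, so that $\E\|v_i\|^2\le s_i$. We have $\|\E v_0\|^2\le2$, $V\lambda_0\le\vartheta$ and $\|\E Z\|\le2\omega$. The law of total variance, conditioning on $v_{i-1}$, gives
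\[
V\lambda_i\le4V\lambda_{i-1}+\vartheta s_{i-1}.
\]
Hence $s_i\le(4+\vartheta)^{i+1}$. Now $\hat P_t$ is the inner product of $v_{t-2}$ with an independent copy of $v_0$, so
\[
\Var\hat P_t\le\lambda_0s_{t-2}+2\lambda_{t-2}\le(4+\vartheta)^t/V .
\]
The hypotheses make $4+\vartheta\le\eta V^{1/j}/a^2$, with $\eta$ as small a constant as we like. Thus $\Var\hat P_t\le\eta^ja^{-2j}$. Chebyshev's inequality and a union bound over $t$ complete the proof.
\end{proof}

For long documents we use the uncentered moments $m_0=1$ and $m_r=V^rM_1^TM_2^{r-1}M_1$. Let $x_d,y_d$ now be the empirical word distributions of two disjoint blocks of $\ell=\lfloor L/2\rfloor$ tokens in document $d$. Take $r+1$ disjoint batches of $\lfloor D/(r+1)\rfloor$ documents. Let $\hat m_r$ be the average of $\prod_{i=1}^rV\langle y_{d_{i-1}},x_{d_i}\rangle$ over all chains $(d_0,\dots,d_r)$ with $d_i$ in batch $i$.

\begin{lemma}\label{long}
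Fix $r$, and let $D>r$ and $2\le L\le\sqrt V$. Given a $\Phi$ satisfying Lemma \ref{dir}\textup{(i)}, we have $\E\hat m_r=m_r$ and $\Var\hat m_r\le C(D^{-1}+V_L^r/D^{r+1})$.
\end{lemma}
\begin{proof}
Unbiasedness follows from $\E x_dy_d^T=M_2$. Consider two chains that agree exactly on a set $J$ of positions. They are independent if $J$ is empty. Otherwise, condition on the topic proportions. The expectation of the product of the two chains then factors over the $r$ links.

A document with word distribution $f=\Phi h$ has $\E xx^T\le ff^T+\diag(f)/\ell$ entrywise. By H\"older's inequality and Lemma \ref{dir}(i), any such distributions satisfy $V\langle f,f'\rangle\le C$ and $V^2\sum_vf_vf'_vf''_v\le C$. So a link contributes at most $C$, unless both its ends lie in $J$, in which case it contributes at most $C+CV/\ell^2\le CV_L$. At most $|J|-1$ links have both ends in $J$. The fraction of pairs of chains with a given $J$ is at most $CD^{-|J|}$. Hence $\Var\hat m_r\le C\sum_{i=1}^{r+1}V_L^{i-1}/D^i$.
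\end{proof}

\subsection{Indistinguishability of sparse corpora}
\begin{lemma}\label{sparse}
Consider two models $(\beta_0,w)$ and $(\beta_0',w')$ with the same $V,\alpha_0,L,D$. Put $b=\min(\beta_0,\beta_0')$ and $\theta=DL^2/b$. If $\beta_0^{1-t}p_t(w)=(\beta_0')^{1-t}p_t(w')$ for $1\le t\le j$, then
\[
\TV\le4\theta+8D(8\theta)^j .
\]
\end{lemma}
\begin{proof}
We may assume $\theta\le1/4$. We implement Fact \ref{rep}(c) by rejection. Token $i$ draws repeatedly from $\{*,1,\dots,i-1\}$, with weights $b,1,\dots,1$, until it draws $*$. Each other draw is a \emph{proposal}. A proposal is \emph{accepted} if the two tokens have the same topic and an independent coin of bias $q=b/\beta_0$ shows heads. The token copies the word of its first accepted proposal, or takes a uniform word if there is none. The odds of a given copy against a uniform word are $q:b=1:\beta_0$, as required. The corpus is a function of the proposals, the acceptance bits and independent uniform words. The proposals have the same law in both models.

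Regard the proposals as the edges of a multigraph on the documents. Suppose it is a forest whose components have at most $j$ documents. Given the tables of Fact \ref{rep}(b), any set of proposals forms a forest on the tables, with components of $t\le j$ tables. The probability that the whole set is accepted is the product of $q^{t-1}p_t(w)$ over these components, which is the same in both models. By inclusion--exclusion, the acceptance bits have the same joint law. So $\TV$ is at most the probability that the multigraph contains a cycle or a tree on $j+1$ documents.

The number of proposals of token $i$ is geometric, with $r$-th factorial moment $r!((i-1)/b)^r$. Hence the expected number of ordered $r$-tuples of its proposals that hit $r$ specified tokens is $r!/b^r$. A specified multigraph on the documents with $e$ edges is therefore present with probability at most $(L^2/b)^e\prod_d\deg(d)!$.

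Cycles, including loops and double edges, contribute at most $\sum_{t\ge1}(2\theta)^t\le4\theta$. On $t=j+1$ labelled vertices there are at most $4^t$ degree sequences of trees. Each belongs to $(t-2)!/\prod_d(\deg(d)-1)!$ trees and has $\prod_d\deg(d)\le2^t$. So trees contribute at most $\binom Dt(t-2)!\,8^t(L^2/b)^{t-1}\le8D(8\theta)^j$.
\end{proof}

\subsection{Indistinguishability of dense corpora}
Lemma \ref{sparse} stops at $D\asymp V$, but Theorem \ref{main} needs $D$ close to $V/\eps^2$. There the words recur many times and no decomposition into small components is available. We use an analytic argument, which is not specific to LDA.

\begin{lemma}\label{dense}
Let $\mathcal X$ be finite, and let $\xi_k$ be finitely many i.i.d.\ nonnegative random vectors in $\mathbf R^{\mathcal X}$. Suppose that $\|\xi_k\|\le s$ and that $\Var g(\xi_k)\le\sigma^2\,\E\|\nabla g(\xi_k)\|^2$ for all smooth $g$. Let $\Lambda(y)$ be a smooth path with entries in $[0,\bar\Lambda]$ and variation $\ell$, along which $p_1,\dots,p_j$ are constant. Let $\mu_0\in\mathbf R^{\mathcal X}$ have all entries at least $\lambda>0$. Given the $\xi_k$, let $X_y$ have independent Poisson entries with mean vector $\mu=\mu_0+\sum_k\Lambda_k(y)\xi_k$. Then the total variation distance between the laws of $X_y$ at the two ends of the path is at most
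\[
\ell\,s\,(\bar\Lambda\sigma)^j\sqrt{(j+1)!}\;\lambda^{-(j+1)/2}.
\]
\end{lemma}
\begin{proof}
Let $0\le f\le1$ and $F(\mu)=\E f(\mathrm{Poi}(\mu))$, an entire function of $\mu$. Parseval's identity for Charlier polynomials (see \citealp{lp}) reads
\[
\E f(\mathrm{Poi}(\mu))^2=\sum_{t\ge0}\frac1{t!}\sum_{x_1,\dots,x_t\in\mathcal X}\big(\partial_{x_1}\cdots\partial_{x_t}F(\mu)\big)^2\mu(x_1)\cdots\mu(x_t).
\]
Hence, whenever all entries of $\mu$ are at least $\lambda$,
\begin{equation}\label{fock}
\|\nabla^tF(\mu)\|_F\le\sqrt{t!}\,\lambda^{-t/2}.
\end{equation}

Next we define functions $\tau_t(\xi)$ with values in $t$-tensors, starting from $\tau_1(\xi)=\xi$. For smooth tensor-valued $g$, the Poincar\'e inequality, applied entrywise, gives
\[
|\E\langle\tau_t-\E\tau_t,\,g(\xi)\rangle|\le\sigma\|\tau_t\|_{L^2}\|\nabla g\|_{L^2},
\]
where the $L^2$ norms use $\|\cdot\|_F$. By the Hahn--Banach and Riesz theorems there is a $\tau_{t+1}$ with $\|\tau_{t+1}\|_{L^2}\le\sigma\|\tau_t\|_{L^2}$ such that, for all such $g$,
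\[
\E\langle\tau_t,g\rangle=\langle\E\tau_t,\E g\rangle+\E\langle\tau_{t+1},\nabla g\rangle .
\]
Apply this to $\nabla^tF(\mu)$ as a function of $\xi_k$, with the other vectors held fixed. Its gradient is $\Lambda_k\nabla^{t+1}F(\mu)$. Iterating for $t=1,\dots,j$ gives
\[
\E\langle\xi_k,\nabla F(\mu)\rangle=\sum_{t=1}^j\Lambda_k^{t-1}\big\langle\E\tau_t,\E\nabla^tF(\mu)\big\rangle+\Lambda_k^j\,\E\big\langle\tau_{j+1}(\xi_k),\nabla^{j+1}F(\mu)\big\rangle .
\]
Multiply by $\dot\Lambda_k$ and sum over $k$. The left side becomes $\frac d{dy}\E f(X_y)$. The inner products in the first sum do not depend on $k$, and $\sum_k\dot\Lambda_k\Lambda_k^{t-1}=0$ for $t\le j$, so that sum vanishes. Bound the remainder using \eqref{fock} and $\|\tau_{j+1}\|_{L^2}\le s\sigma^j$, and integrate over $y$.
\end{proof}

To apply this we need a lower bound on the intensity. Suppose a set $\mathcal B$ of topics has weights in $[\eps,C\eps]$ with total at least $1/2$. Fix a string $x\in[V]^L$. By Fact \ref{rep}(a), the events $\xi_k(x)\ge(2V)^{-L}$ have probability at least $c$, and they are independent over $k$. Chernoff's bound gives
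\begin{equation}\label{floor}
\mathbf P\Big(\sum_{k\in\mathcal B}w_k\xi_k(x)<cV^{-L}\Big)\le e^{-c/\eps}.
\end{equation}

\begin{lemma}\label{denselda}
Let $\eps\le(\ln V)^{-2}$ and $D\ge\ln V$. Let $w(y)$ be a smooth path of probability vectors with at most $V$ entries, all in $[0,\bar w]$. Suppose that its variation is at most $1$, that $p_1,\dots,p_j$ are constant, and that the weights in a set $\mathcal B$ as above are constant. Then the models at the two ends satisfy
\[
\TV\le o(1)+\frac{\sqrt V}{\bar w}\Big(\frac{Cj\bar w^2D}{V}\Big)^{(j+1)/2}.
\]
\end{lemma}
\begin{proof}
Let $N=2DL$. At a cost of $o(1)$, it suffices to compare samples of $\mathrm{Poi}(N)$ pure documents. Given $\Phi$, their counts on $\mathcal X=[V]^L$ are independent Poisson variables with mean vector $N\sum_kw_k\xi_k$. Condition on the topics in $\mathcal B$, and let $\mu_0$ be their contribution. By \eqref{floor} and a union bound, we may take $\lambda=cNV^{-L}$ with probability $1-o(1)$.

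For the other topics, replace $\gamma_k$ by its Euclidean projection onto the convex set
\[
\big\{g\ge0:\ \one^Tg\ge\beta V/2,\ \|g\|^2\le2\beta(\beta+1)V\big\}.
\]
By the proof of Lemma \ref{dir}, with probability $1-o(1)$ this changes nothing. On this set, $\phi=g/\one^Tg$ has norm at most $C/\sqrt V$, and its differential has norm at most $(1+\sqrt V\|\phi\|)/\one^Tg\le C/V$. So the modified $\xi_k$ has norm at most $CV^{-L/2}$, and it is a $CV^{-(L+1)/2}$-Lipschitz function of $\gamma_k$.

The vector $\gamma_k$ satisfies a Poincar\'e inequality with constant $4\lceil\beta\rceil$. Indeed, a Gamma law of shape at most $1$ has hazard rate at least $1$. It is therefore a $1$-Lipschitz image of the exponential law, whose constant is $4$ \citep{bl}. A $\mathrm{Gamma}(\beta,1)$ variable is a sum of $\lceil\beta\rceil$ independent such variables, and the inequality tensorizes.

Apply Lemma \ref{dense} with $s=CV^{-L/2}$, $\sigma=s/\sqrt V$, $\bar\Lambda=N\bar w$ and $\ell\le N$. Its bound is at most $(\sqrt V/\bar w)\big((j+1)N^2\bar w^2\sigma^2/\lambda\big)^{(j+1)/2}$, and $N^2\sigma^2/\lambda\le CD/V$.
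\end{proof}

\section{Applications}\label{app}
\subsection{Topic number estimation}
Take $j$ and $a$ from Lemma \ref{sep}. The procedure is as follows.
\begin{enumerate}
\item If $V^{1/j}\ge Ca^6$, compute $\hat P_2,\dots,\hat P_j$ by \eqref{est}. Return the length of any $w\in\W(\eps,\rho)$ with $\max_t|\hat P_t-P_t(w)|\le a^{-j}$.
\item Otherwise, let $\hat M_2$ be the empirical law of the first two words of a document. Return the number of singular values of $\hat M_2$ above $c\eps/V$.
\end{enumerate}
For $\rho<\infty$, step 1 needs no search. By \eqref{round} it suffices to round $\omega^{-1}\sum_tc_t\hat P_t$, with $\hat P_1=1$. This takes fewer than $j$ matrix--vector products.

\begin{proof}[Proof of Theorem \ref{main}, upper bound]
In step 1 we have $j\le\ln V$ and $a/\omega\le C/\eps$. By Lemmas \ref{sep} and \ref{conc}, $C\eps^{-2}V^{1-1/j}\ln^3V$ documents suffice.

In step 2, $M_2$ has rank $K$, and $\sigma_K(M_2)\ge\sigma_K(\Phi)^2\eps/(1+\alpha_0)\ge2c\eps/V$ by Lemma \ref{dir}. Each summand $Y=e_ve_{v'}^T$ of $\hat M_2$ has norm $1$, and $\E YY^T=\E Y^TY=\diag(M_1)$ has norm at most $C\ln V/V$. The matrix Bernstein inequality \citep{tropp} gives
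\[
\|\hat M_2-M_2\|\le C\ln V\,\big((VD)^{-1/2}+D^{-1}\big)
\]
with probability $1-o(1)$. So $C\eps^{-2}V\ln^2V$ documents suffice.

It remains to see that $V^{1/j}\le(\ln V)^C$ in step 2. For $\rho<\infty$ this holds because $a\le C$. For $\rho=\infty$, either $j\ge\ln V$ and $V^{1/j}\le e$, or $a\le C/\eps\le Cj^3\le C\ln^3V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, lower bound]
We turn the vectors of Lemma \ref{designs} into weights. Multiply them by $\eps$. If their common sum is at most $1/2$, divide the remaining mass $m\ge1/2$ equally among $\lfloor m/\eps\rfloor$ further topics. These form the set $\mathcal B$, and their weights lie in $[\eps,(1+4\eps)\eps]$. A topic of weight zero does not affect the corpus and is not counted. In each case below we obtain two members of $\W(\eps,\rho)$ whose lengths differ by one and whose first $j$ power sums agree.

\emph{Case 1: $\eps\ge(\ln V)^{-4}$.} Use Lemma \ref{designs}(a) if $\rho<\infty$ and Lemma \ref{designs}(b) if $\rho=\infty$. The constraint on the sum allows some $j\ge j_-$. By Lemma \ref{sparse}, $\TV<1/2$ for $D\le cV^{1-1/(j+1)}$, with $c$ independent of $j$. This is enough because $\eps^{-2}\le\ln^8V$.

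\emph{Case 2: $\eps<(\ln V)^{-4}$ and $\rho<\infty$.} Use Lemma \ref{designs}(a) with $j=\lfloor\kappa^{-1}\ln(1/\eps)-C\rfloor$, so that $\rho\eps(n+1)\le1/2$. Lemma \ref{denselda} applies with $\bar w=\rho\eps\ge C^{-j}$. It gives $\TV<1/2$ for $D=\lfloor cV^{1-1/(j+1)}/(j\eps^2)\rfloor$, and $j\le C\ln V$.

\emph{Case 3: $\eps<(\ln V)^{-4}$ and $\rho=\infty$.} Use Lemma \ref{designs}(c) with $j=\lceil\ln V\rceil$. The sum $n^3\eps$ and the variation $\pi n^2\eps$ are $o(1)$. Lemma \ref{denselda} applies with $\bar w=2n^2\eps$, and $\sqrt V/\bar w\le e^{3j/2}$. It gives $\TV<1/2$ for $D=\lfloor cV/(\eps^2\ln^5V)\rfloor$.
\end{proof}

\subsection{Learnability of the topics}
\begin{proof}[Proof of Proposition \ref{learn}]
Give the procedure $DL$ pure documents $X$. Let $Q=w_kV^{-L}\one+\sum_{l\ne k}w_l\xi_l$. This distribution does not depend on $\gamma_k$. By \eqref{floor},
\[
\E\,Q(x)^{-1}\le V^L(C+e^{-c/\eps}/\eps)\le CV^L .
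\]
The other topics are independent of $\gamma_k$, so conditioning on them can only increase the mutual information. Bounding relative entropy by $\chi^2$ and using $\E\xi_k(x)^2\le CV^{-2L}$, we get
\[
I(\gamma_k;X)\le DL\sum_xw_k^2\;\E\big(\xi_k(x)-V^{-L}\big)^2\;\E\,Q(x)^{-1}\le CD\eps^2=o(V).
\]
Let $\hat\phi$ be the best vector in the list. Its index has entropy at most $\ln V$, so $I(\gamma_k;\hat\phi)=o(V)$. The coordinates of $\gamma_k$ are independent, so $\sum_vI(\gamma_{vk};\hat\phi)=o(V)$.

Fix $A$, and let $\ell_A(s)=\min(s^2,A)$. Pinsker's inequality and $\E|V\Phi_{vk}-\gamma_{vk}/\beta|\to0$ give
\[
V\,\E\|\hat\phi-\phi_k\|^2\ge\frac1V\sum_v\E\,\ell_A(V\hat\phi_v-V\Phi_{vk})\ge\inf_{s\in\mathbf R}\E\,\ell_A(s-\gamma_{1k}/\beta)-o(1).
\]
As $A\to\infty$, the infimum tends to $\Var(\gamma_{1k}/\beta)=1/\beta$. This is also the limit of $V\,\E\|V^{-1}\one-\phi_k\|^2$.
\end{proof}

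\subsection{Long documents and unknown hyperparameters}\label{lastsec}
Let $\Gamma=V\Phi^T\Phi=\one\one^T+G/\beta$ and $f_r=(\Gamma\Sigma)^r\one\in\mathbf R^K$. Since $\Sigma\one=w$,
\begin{equation}\label{gram}
m_r=w^Tf_r,\qquad m_{r+s}=f_r^T\Sigma f_s .
\end{equation}
For bounded $K$, Lemma \ref{dir} shows that $m_r$ converges in probability, uniformly in $w$, to its value $m_r^0(w)$ at $G=I$. At $G=I$ the $k$-th entry of $f_r$ is $g_r(w_k)$, where
\begin{equation}\label{rec}
g_0=1,\qquad g_{r+1}(x)=m^0_r+\frac{x\,(g_r(x)+\alpha_0m_r^0)}{\beta(1+\alpha_0)},\qquad m_r^0=\sum_kw_kg_r(w_k).
\end{equation}
The polynomial $g_r$ has degree exactly $r$, and it depends on $w$ only through $m^0_0,\dots,m^0_{r-1}$.

\begin{proof}[Proof of Theorem \ref{fixed}]
Newton's identities show that $j$ is finite, and $j\ge2$ because $p_1=1$. Some two members of $\W$ of different lengths share $p_1,\dots,p_{j-1}$. Lemma \ref{sparse} gives $\TV<1/2$ for $D\le cV_L^{1-1/j}$.

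Conversely, by \eqref{rec} and induction, $m_1^0,\dots,m^0_{j-1}$ determine $p_2,\dots,p_j$, and hence $K$. So the map $w\mapsto(m^0_1,\dots,m^0_{j-1})$ sends the members of $\W$ of different lengths to finitely many disjoint compact sets. Return the length whose set is nearest to $(\hat m_1,\dots,\hat m_{j-1})$. By Lemma \ref{long}, $CV_L^{1-1/j}$ documents suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
(a) Let $H=\det(m_{r+s})_{0\le r,s\le k}$. By \eqref{gram}, this is the Gram determinant of $k+1$ vectors in $\mathbf R^K$, so $H=0$ if $K\le k$. If $w$ has more than $k$ distinct entries, then at $G=I$ these vectors are linearly independent, because $\deg g_r=r$. As $\Sigma$ is positive definite, $H$ then has a positive limit.

Let $\hat H$ be the plug-in estimate, and put $\eta=D^{-1}+V_L^{2k}/D^{2k+1}\to0$. By Lemma \ref{long}, $\hat H-H=O_P(\sqrt\eta)$. The test declares $K>k$ when $\hat H>\eta^{1/4}$.

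(b) Let $w$ have $k$ distinct entries. We find $\delta>0$ and distinct positive numbers $x_1,\dots,x_{K'}$, with $K'>k$, such that $\delta\sum_lx_l^t=p_t(w)$ for $1\le t\le2k$. The model with $w'=\delta x$ and $\beta'=\delta\beta$ then satisfies Lemma \ref{sparse} with $j=2k$, and $\TV\to0$.

The map $(a,y)\mapsto(\sum_{i\le k}a_iy_i^t)_{1\le t\le2k}$ has an invertible differential at $(\one,w)$. Otherwise a nonzero polynomial of degree at most $2k$ would vanish at $0$ and doubly at each $w_i$. So we can add $2k$ atoms of small mass at new positive points and restore these moments by moving $(a,y)$. This gives a positive measure with $3k$ atoms and the required moments.

Replace each atom, of mass $m$, by a cluster of $\lfloor m/\delta\rfloor$ distinct points of mass $\delta$ within distance $\delta$ of it. Regard the moments as a function of the translations of the $2k$ new clusters. As $\delta\to0$, this function converges in $C^1$ near the origin. The limit has the required value at the origin and an invertible Vandermonde differential there. For small $\delta$, a small translation therefore restores the moments exactly, and the points remain distinct and positive.

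(c) Take any $w$ with $k$ entries, split each weight into two equal halves, and halve $\beta$. Lemma \ref{sparse} applies for every $j$, so $\TV\to0$ when $D=o(V_L)$.
\end{proof}

\section{Conclusions and Further Work}
The cost of model order estimation in LDA is governed by the number of power sums needed to determine how many weights there are. When this number is small, the topics can be counted well before any of them can be learned. When it reaches $\ln V$, no method, Bayesian or spectral, improves on singular value thresholding by more than logarithmic factors.

We have not determined the logarithmic factors in Theorem \ref{main}, or the constant in $j_\pm$ for $\rho=\infty$. The rates when $K$ and $L$ grow together, or when $\beta\to0$, are also outside our results. Lemma \ref{dense} asks only for a Poincar\'e inequality, so it may be useful for counting the components of other mixture models with random parameters.

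\end{document}
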